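# Distribution-Free Near-Optimal Block Coordinate Gradient Coding for Partial Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block coordinate gradient coding mitigates partial stragglers by giving different redundancies to different blocks of gradient coordinates. For $N$ workers with i.i.d. shifted-exponential CPU cycle times, Wang et al. gave two closed-form partitions whose expected runtimes are within factors $\mathcal O(\log^2N)$ and $\mathcal O(\log N)$ of the minimum. This paper removes both the dependence on $N$ and the distributional assumption. We require only that the workers be independent. First, we reduce the $N$-variable runtime minimization, at a loss of $1+\epsilon$, to a convex problem with $\mathcal O(\epsilon^{-1}\log(2/\epsilon))$ variables. Then, we give a closed-form partition whose gap is at most $5$ for every $N$ and all distributions. Next, we show that both earlier partitions have gap $1+\Theta(1/\log N)$ under a shifted-exponential distribution, whereas their worst-case gaps over i.i.d. workers are $N$ and $\infty$. Without independence, no rule based on the expected order statistics avoids a logarithmic gap. Finally, we give a closed-form partition that reaches a prescribed completion probability within six times the best possible threshold.

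## I. Introduction

An iteration of distributed gradient descent can be delayed by a few slow workers, called *stragglers*. Gradient coding [1] replicates computations so that the master can decode without them. A *partial* straggler is slow but still produces results. Hierarchical codes use such results in matrix multiplication [2], [3]. For general gradients, Wang, Cui, Li, Zou, and Xiong [4] proposed block coordinate gradient coding, in which later blocks of coordinates carry more redundancy. Subsequent work exploits partial stragglers through a different protocol, with feedback from the master [5].

Choosing the block sizes in [4] is a stochastic convex problem with $N$ variables. That paper gives an iterative method that converges to the optimum. It also gives two closed-form solutions, with multiplicative gaps $\mathcal O(\log^2N)$ and $\mathcal O(\log N)$ [4, Theorems 3 and 5]. Both bounds assume i.i.d. shifted-exponential workers with a positive shift. We know of no later improvement of them.

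The runtime is a weighted maximum of order statistics. Individual order statistics have been estimated under regularity assumptions in [6], [7]. The closest distribution-free result is due to Ibrahimpur and Swamy [8]: for a nonnegative random vector with independent entries, the expectation of any monotone symmetric norm is within a constant factor of the norm of the expected sorted vector. However, the runtime puts larger weights on smaller order statistics and is in general not a norm. We shall see that the analogue of their inequality can fail by a factor approaching $N$. Our remedy is to raise the redundancy slightly, so that each order statistic is compared with the mean of a *larger* one. Our contributions are as follows.

- For arbitrary independent workers, we obtain gap $1+\epsilon$ by optimizing only $\mathcal O(\epsilon^{-1}\log(2/\epsilon))$ variables. All block sizes then follow in closed form (Theorem 1).
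- We give a closed-form solution with gap at most $5$. It is computed in $\mathcal O(N)$ operations from the same data as the first solution of [4] (Theorem 2).
- In the shifted-exponential setting of [4], we replace both logarithmic bounds by the tight order $1+\Theta(1/\log N)$. Our closed-form solution also has gap $1+\mathcal O(1/\log N)$ there (Theorem 3).
- We show that the earlier solutions have no constant distribution-free gap, that means alone cannot give gap $1+\epsilon$, and that independence is needed (Theorem 4).
- We give a distribution-free guarantee for the completion probability (Theorem 5).

As in [4], the benchmark throughout is the best block coordinate gradient code.

***Notation.*** We write $[N]=\{1,\dots,N\}$, $H_n=\sum_{i=1}^n1/i$, and $u^+=\max\{u,0\}$. The indicator function is $I(\cdot)$, and logarithms are natural. We use the conventions $1/\infty=0$ and $0\cdot\infty=0$.

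## II. System Setting

A master and $N\ge2$ workers compute a gradient with $L$ coordinates on $M$ samples, divided into $N$ equal subsets. Worker $n$ has a random CPU cycle time $T_n\in(0,\infty)$. It needs time $\frac{Mb}{N}T_n$ to compute one coordinate on one subset, where $b$ is a constant. We choose the time unit so that $Mb/N=1$. Following [4], we neglect communication, encoding, and decoding times.

Except in Theorem 4(c), $T_1,\dots,T_N$ are independent. They need not be identically distributed or have densities. Let $\mathbf T=(T_n)_{n\in[N]}$, and let $Y_1\ge\cdots\ge Y_N$ be its entries in *decreasing* order. Define
$$m_k\triangleq\mathbb E[Y_k],\qquad a_k\triangleq1/m_k,\qquad a_0\triangleq0 .$$
We assume $m_N<\infty$, since otherwise every partition has infinite expected runtime. The other means may be infinite.

## III. Block Coordinate Gradient Coding

We recall the scheme of [4], indexing blocks by their *load*. Block $k\in[N]$ contains $x_k$ coordinates and uses a gradient code from [1] that tolerates $k-1$ stragglers. Each worker computes each coordinate of this block on $k$ subsets. Thus our $x_k$ is $x_{k-1}$ in [4].

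Workers process the blocks in the order $1,\dots,N$. The master decodes block $k$ once $N-k+1$ workers have finished it. The overall runtime is therefore
$$\tau(\mathbf x,\mathbf T)=\max_{k\in[N]}w_kY_k,\qquad w_k\triangleq\sum_{i=1}^k i\,x_i. \tag{1}$$

Let $p_k\triangleq\frac1{k(k+1)}$ for $k<N$ and $p_N\triangleq\frac1N$. Then
$$\sum_{k=i}^Np_k=\frac1i,\qquad\sum_{k=1}^Nx_k=\sum_{k=1}^Np_kw_k. \tag{2}$$

## IV. Expected Overall Runtime Minimization

We first state the problem and two lemmas. We then derive a near-optimal solution, and finally study closed-form solutions.

### A. Problem Formulation

The following is Problem 3 of [4].

**Problem 1 (Expected Overall Runtime Minimization).**
$$J^*\triangleq\min_{\mathbf x\ge\mathbf 0}\ J(\mathbf x)\triangleq\mathbb E[\tau(\mathbf x,\mathbf T)]\qquad\text{s.t.}\quad\sum_{k=1}^Nx_k=L .$$

The minimum is finite, and it is attained because $J$ is lower semicontinuous. The *gap* of a feasible $\mathbf x$ is $J(\mathbf x)/J^*$.

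Every feasible $\mathbf x$ satisfies $w_km_k\le J(\mathbf x)$. Together with (2), this gives the lower bound used in [4]:
$$J^*\ge z\triangleq\frac{L}{\sum_kp_ka_k}. \tag{3}$$
The first closed-form solution of [4] is
$$x^{\rm(E,t)}_k=\frac{z(a_k-a_{k-1})}{k},\qquad\text{for which } w_k=za_k. \tag{4}$$
The second, $\mathbf x^{\rm(E,f)}$, replaces $a_k$ by $a'_k\triangleq\mathbb E[1/Y_k]$, both in (4) and in the definition of $z$.

**Remark 1 (Integer Block Sizes).** The integers $\lfloor(1+N/L)x_k\rfloor$ sum to at least $L$. Removing the surplus gives an integer partition whose runtime is at most $(1+N/L)\tau(\mathbf x,\mathbf T)$ for every $\mathbf T$. Hence all our guarantees hold for integer partitions with an extra factor $1+N/L$.

It is convenient to specify a partition by a profile of cumulative work.

**Lemma 1 (Partition from a Profile).** Let $\mathbf v\ge\mathbf 0$ satisfy $\sum_kp_kv_k\ge L$. In $\mathcal O(N)$ operations one can compute a feasible $\mathbf x$ such that $\tau(\mathbf x,\mathbf T)\le\max_kv_kY_k$ for all $\mathbf T$, and $x_k=0$ whenever $k\ge2$ and $v_k\le v_{k-1}$.

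*Proof:* See Appendix A. ∎

The next lemma is our main tool. A single order statistic need not concentrate around its mean, but order statistics of separated ranks can always be compared.

**Lemma 2 (Comparison of Order Statistics).** Let $1\le j<k\le N$ and $\eta=\exp\left(-\frac{(k-j)^2}{4k}\right)$. For all $u\ge0$,
$$\Pr[Y_k>u]\,\Pr[Y_j\le u]\le\eta\,\Pr[Y_j>u]. \tag{5}$$
If $m_j<\infty$, then
$$\mathbb E[(Y_k-m_j)^+]\le\eta m_j,\qquad\mathbb E[(m_k-Y_j)^+]\le\eta m_j. \tag{6}$$
When $k=3j$, (5) and (6) also hold with $\eta=\frac1{12}\left(\frac35\right)^{j-1}$. The latter constants sum to $5/24$ over $j\ge1$.

*Proof:* See Appendix B. ∎

### B. Near-Optimal Solution

Fix $\epsilon\in(0,1]$, and let $\delta=\epsilon/12$ and $K=8\delta^{-2}\log(9\delta^{-3})$. We use a geometric grid of ranks, a standard device in ordered optimization (see, e.g., [8]):
$$k_1=1,\qquad k_{r+1}=\min\{\lfloor(1+\delta)k_r\rfloor+1,\ N\}.$$
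The grid ends at the first index $R$ with $k_R=N$. Let $q_r=1/k_r-1/k_{r+1}$ for $r<R$ and $q_R=1/N$. Divide the indices into
$$\mathcal C\triangleq\{r:3\le r\le R-1,\ k_{r-2}\ge K\},\qquad\mathcal F\triangleq[R]\setminus\mathcal C .$$
Each index in $\mathcal F$ keeps its own variable. All indices in $\mathcal C$ share one variable $c$.

**Problem 2 (Reduced Problem of Problem 1).**
$$\Phi^*\triangleq\min_{c\ge0,\ \mathbf v\ge\mathbf 0}\ \Phi(c,\mathbf v)\triangleq\mathbb E\Big[\max\Big\{c,\ \max_{r\in\mathcal F}v_rY_{k_r}\Big\}\Big]$$
$$\text{s.t.}\quad\sum_{r\in\mathcal F}q_rv_r+c\sum_{r\in\mathcal C}q_ra_{k_{r-1}}=L .$$

Given a feasible $(c,\mathbf v)$, set
$$v_r\triangleq c\,a_{k_{r-1}},\qquad r\in\mathcal C. \tag{7}$$
Consider the profile that equals $v_r$ at the loads $k_r\le k<k_{r+1}$ and equals $v_R$ at load $N$. Its $p$-weighted sum is $\sum_rq_rv_r=L$. Let $\mathbf x(c,\mathbf v)$ be the partition that Lemma 1 assigns to it.

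**Theorem 1 (Near-Equivalence of Problem 1 and Problem 2).** Problem 2 is convex and has $\mathcal O(\epsilon^{-1}\log(2/\epsilon))$ variables. For every feasible $(c,\mathbf v)$, the partition $\mathbf x(c,\mathbf v)$ has $\mathcal O(\epsilon^{-1}\log N)$ nonempty blocks, and
$$J(\mathbf x(c,\mathbf v))\le(1+\delta)\Phi(c,\mathbf v).$$
Moreover, $(1+\delta)\Phi^*\le(1+\epsilon)J^*$. Hence an optimal solution of Problem 2 yields gap at most $1+\epsilon$. All implied constants are absolute.

*Proof:* See Appendix C. ∎

Beyond the means, Problem 2 involves only the joint distribution of the $\mathcal O(K)$ largest cycle times and the smallest one. The logarithmic number of blocks is necessary. Indeed, if $T_n=1/n$ deterministically, then $J^*=L/H_N$, whereas any partition with $s$ nonempty blocks has runtime at least $\max_kx_k\ge L/s$.

**Remark 2 (Number of Iterations).** Let $D=|\mathcal F|+1$. Use the variables $c/z$ and $v_rm_{k_r}/z$, fixing $v_r=0$ if $m_{k_r}=\infty$. Then $\Phi/z$ is $1$-Lipschitz in the $\ell_1$ norm and is at least the largest variable. By (3), Theorem 1, and Theorem 2 below, $z/2\le\Phi^*\le10z$, so we may restrict the variables to $[0,10]^D$. The standard error bound for the projected subgradient method is the diameter times the Euclidean Lipschitz constant, divided by the square root of the number of steps. Thus $\mathcal O(D^2/\epsilon^2)$ steps give relative accuracy $\epsilon$, regardless of $N$ and the distributions. This count treats the means and the subgradients, which are expectations, as available.

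### C. Closed-Form Approximate Solutions

*1) Arbitrary Distributions:* We define a solution $\mathbf x^{\rm(E,c)}$ that requires no optimization. If $Lm_1\le5z$, let $\mathbf x^{\rm(E,c)}=(L,0,\dots,0)$. Otherwise, triple every load in (4), capping it at $N$:
$$x^{\rm(E,c)}_k=\sum_{j\in[N]:\ \min\{3j,N\}=k}\frac{z(a_j-a_{j-1})}{j},\qquad k\in[N]. \tag{8}$$
This solution is feasible. Given the means, it takes $\mathcal O(N)$ operations to compute.

**Theorem 2 (Sub-optimality of $\mathbf x^{\rm(E,c)}$).** For every $N\ge2$ and all independent $T_1,\dots,T_N$,
$$z\le J^*\le J(\mathbf x^{\rm(E,c)})\le5z .$$
In particular, the gap of $\mathbf x^{\rm(E,c)}$ is at most $5$.

*Proof:* See Appendix D. ∎

Theorem 2 covers heterogeneous workers and heavy tails. It also covers the exponential distribution with zero shift, which [4] fits to Amazon EC2 data and to which the bounds of [4] do not apply.

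*2) Shifted-Exponential Distribution:* In the setting of [4, Theorems 3 and 5], the gaps tend to one.

**Theorem 3 (Tight Order under a Shifted-Exponential Distribution).** Fix $\mu,t_0>0$, and let the $T_n$ be i.i.d. with $\Pr[T_n>t]=e^{-\mu(t-t_0)}$ for $t\ge t_0$. As $N\to\infty$,
$$\frac{J(\mathbf x^{\rm(E,t)})}{J^*}=1+\Theta\Big(\frac1{\log N}\Big),\qquad\frac{J(\mathbf x^{\rm(E,f)})}{J^*}=1+\Theta\Big(\frac1{\log N}\Big).$$
The gaps of $\mathbf x^{\rm(E,c)}$ and of the uncoded partition $(L,0,\dots,0)$ are $1+\mathcal O(1/\log N)$.

*Proof:* See Appendix E. ∎

Thus, for a fixed shifted-exponential distribution, the relative benefit of redundancy in (1) vanishes as $N$ grows. This is a further reason to seek guarantees for other distributions.

*3) Limits of Closed-Form Solutions:* A *mean-based rule* maps $(m_1,\dots,m_N)$ and $L$ to a feasible partition. Both $\mathbf x^{\rm(E,t)}$ and $\mathbf x^{\rm(E,c)}$ are such rules. By *worst-case gap* we mean the supremum of the gap over a class of distributions.

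**Theorem 4 (Worst-Case Gaps).** Let $N\ge2$.

(a) Over i.i.d. two-point distributions, the worst-case gap of $\mathbf x^{\rm(E,t)}$ is $N$, and that of $\mathbf x^{\rm(E,f)}$ is infinite.

(b) Over independent workers, every mean-based rule has worst-case gap at least $8/7$.

(c) Over arbitrary joint distributions of $\mathbf T$, the smallest worst-case gap of a mean-based rule is $\Theta(\log N)$.

*Proof:* See Appendix F. ∎

## V. Completion Probability Maximization

The second metric of [4] is $\Pr[\tau(\mathbf x,\mathbf T)\le t]$. For it, [4] obtains a stationary point, and a closed-form solution for shifted-exponential workers at large $t$. Lemma 2 gives a comparison with the global optimum.

Fix a target failure probability $\beta\in(0,3/4]$, and let
$$y_k\triangleq\min\{u:\Pr[Y_k\le u]\ge1-\beta\},\qquad\zeta\triangleq\frac{L}{\sum_kp_k/y_k}.$$
If $LNy_N\le6\zeta$, let $\mathbf x^{\rm(CDF,c)}=(0,\dots,0,L)$. Otherwise, obtain $\mathbf x^{\rm(CDF,c)}$ from Lemma 1 with the profile
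$$v_1=v_2=0,\qquad v_k=6\zeta/y_{\lfloor k/3\rfloor}\quad(k\ge3). \tag{9}$$

**Theorem 5 (Sub-optimality of $\mathbf x^{\rm(CDF,c)}$).** The partition $\mathbf x^{\rm(CDF,c)}$ is well defined. If some feasible partition completes by time $t$ with probability at least $1-\beta$, then $\mathbf x^{\rm(CDF,c)}$ completes by time $6t$ with probability at least $1-\beta$.

*Proof:* See Appendix G. ∎

## VI. Conclusion

For independent workers with arbitrary distributions, a closed-form block partition is within a factor $5$ of the minimum expected runtime. Optimizing a number of variables that depends only on $\epsilon$ lowers the factor to $1+\epsilon$. Under a shifted-exponential distribution, the two logarithmic bounds of [4] improve to the tight order $1+\Theta(1/\log N)$. The best distribution-free constant for mean-based rules lies between $8/7$ and $5$, and we have not determined it.

## Appendix A: Proof of Lemma 1

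Set $w_0=0$, $w_k=\max_{i\le k}v_i$, and $x_k=(w_k-w_{k-1})/k\ge0$. If $v_k\le v_{k-1}$, then $x_k=0$. Since $Y_k$ is nonincreasing in $k$, we have $w_kY_k\le\max_{i\le k}v_iY_i$. By (2), $\sum_kx_k\ge\sum_kp_kv_k\ge L$. Scaling $\mathbf x$ down to total size $L$ proves the lemma.

## Appendix B: Proof of Lemma 2

Fix $u$, and let $\pi_n=\Pr[T_n>u]$, $B=\sum_nI(T_n>u)$, and $f(i)=\Pr[B=i]$. Then $Y_i>u$ if and only if $B\ge i$. By continuity, it suffices to prove (5) when all $\pi_n$ lie in $(0,1)$.

Newton's inequalities [9, Sec. 2.22] state that if a polynomial $\sum_{i=0}^Nf(i)s^i$ with positive coefficients has only real roots, then $f(i)/\binom Ni$ is log-concave in $i$. They apply to our generating polynomial $\prod_n(1-\pi_n+\pi_ns)$. Since $N!/(N-i)!$ is also log-concave, so is $g(i)\triangleq i!f(i)$.

Let $\alpha\ge k$, $\alpha'\le j-1$, and $1\le d\le k-j$. Log-concavity gives $g(\alpha)g(\alpha')\le g(\alpha-d)g(\alpha'+d)$. Hence
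$$f(\alpha)f(\alpha')\le f(\alpha-d)f(\alpha'+d)\prod_{i=0}^{d-1}\frac{\alpha'+1+i}{\alpha-i}.$$
The product is at most $\theta\triangleq\prod_{i=0}^{d-1}\frac{j+i}{k-i}$. Summing over $\alpha$ and $\alpha'$ yields
$$\Pr[B\ge k]\Pr[B<j]\le\theta\,\Pr[B\ge k-d]\,\Pr[d\le B<j+d]. \tag{10}$$

First, take $d=\lceil(k-j)/2\rceil$. The right side of (10) is at most $\theta\Pr[B\ge j]$. Also $k-j-2i>0$ for $i<d$, so
$$\log\theta\le-\sum_{i=0}^{d-1}\frac{k-j-2i}{k}=-\frac{d(k-j-d+1)}{k}\le-\frac{(k-j)^2}{4k}.$$
This proves (5) with the first constant.

Next, take $k=3j$ and $d=j$. The two probabilities on the right of (10) sum to $\Pr[B\ge j]$, so their product is at most $\Pr[B\ge j]/4$. In this case $\theta$ equals $\theta_j=\frac{(2j-1)!\,(2j)!}{(j-1)!\,(3j)!}$. We have $\theta_1=1/3$ and
$$\frac{\theta_{j+1}}{\theta_j}=\frac{4(2j+1)^2}{3(3j+1)(3j+2)}\le\frac35,$$
where the inequality is equivalent to $j^2+j\ge2$. This proves (5) with the second constant.

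Finally, let $Y'_j$ be a copy of $Y_j$ independent of $Y_k$. By (5),
$$\mathbb E[(Y_k-Y'_j)^+]=\int_0^\infty\Pr[Y_k>u]\Pr[Y_j\le u]\,du\le\eta m_j .$$
Jensen's inequality in $Y'_j$ gives the first bound in (6). Jensen's inequality in $Y_k$ gives the second.

## Appendix C: Proof of Theorem 1

*Size of the problem.* The objective is an expected maximum of linear functions and the constraint is linear, so the problem is convex. The objective is lower semicontinuous and coercive, so the minimum is attained. Since $k_r\ge(1+\delta)^{r-1}$ for $r<R$,
$$|\mathcal F|\le4+\frac{\log K}{\log(1+\delta)},\qquad R\le2+\frac{\log N}{\log(1+\delta)}.$$
By Lemma 1, only the blocks $k_1,\dots,k_R$ can be nonempty.

For $r\le R-2$ we have $k_{r+1}>(1+\delta)k_r$. The first constant of Lemma 2 for the pair $(k_r,k_{r+1})$, denoted by $\eta_r$, is therefore at most $e^{-\delta^2k_r/8}$. Using $1/(1-e^{-y})\le1+1/y$, we obtain
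$$\sum_{r\le R-2:\ k_r\ge K}\eta_r\le e^{-\delta^2K/8}\Big(1+\frac8{\delta^2}\Big)\le\delta. \tag{11}$$

*From Problem 2 to Problem 1.* We bound a maximum by a threshold plus a sum of excesses, as in [10]. By Lemma 1 and (7),
$$\tau(\mathbf x(c,\mathbf v),\mathbf T)\le\max\Big\{c,\max_{r\in\mathcal F}v_rY_{k_r}\Big\}+c\sum_{r\in\mathcal C}(a_{k_{r-1}}Y_{k_r}-1)^+ .$$
Terms with $a_{k_{r-1}}=0$ vanish. The first bound in (6), together with (11), gives
$$J(\mathbf x(c,\mathbf v))\le\Phi(c,\mathbf v)+\delta c\le(1+\delta)\Phi(c,\mathbf v).$$

*From Problem 1 to Problem 2.* Let $\mathbf x^*$ be optimal for Problem 1, with cumulative work $w^*_k$ and random runtime $\tau^*$. Choose
$$v_r=w^*_{k_r}\quad(r\in\mathcal F),\qquad c=\max_{r\in\mathcal C}w^*_{k_{r-2}}m_{k_{r-1}},$$
with $c=0$ if $\mathcal C$ is empty. Then $c\le J^*$. With (7), we have $v_r\ge w^*_{k_{r-2}}$ for $r\in\mathcal C$.

If $c>0$, write $c=w^*_jm_k$ with $(j,k)=(k_{r-2},k_{r-1})$ for some $r\in\mathcal C$. Since $\tau^*\ge w^*_jY_j$, the second bound in (6) and (11) give
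$$\mathbb E[(c-\tau^*)^+]\le w^*_j\,\mathbb E[(m_k-Y_j)^+]\le\delta w^*_jm_j\le\delta J^*.$$
Thus, whether or not $c>0$,
$$\Phi(c,\mathbf v)\le\mathbb E[\max\{c,\tau^*\}]\le(1+\delta)J^*. \tag{12}$$

It remains to bound the left side of the constraint. For a load $i$, let $r(i)=\min\{r:k_r\ge i\}$, and define an index $h(i)$ as follows.

- If $r(i)=1$ or $k_{r(i)-1}<K$, let $h(i)=r(i)$. The definition of the grid gives $k_{h(i)}\le(1+\delta)i$. In this case every $r\in\mathcal C$ satisfies $r-2\ge r(i)$.
- Otherwise, let $h(i)=\min\{r(i)+2,R\}$. We have $k_{r+1}\le(1+2\delta)k_r$ whenever $k_r\ge K$, because $K\ge1/\delta$. Hence $k_{h(i)}\le(1+2\delta)^3k_{r(i)-1}\le(1+2\delta)^3i$. Since $R\notin\mathcal C$, every $r\in\mathcal C$ with $r\ge h(i)$ satisfies $r-2\ge r(i)$.

In both cases, $r\ge h(i)$ implies $k_r\ge i$, and it also implies $k_{r-2}\ge i$ if $r\in\mathcal C$. Therefore $v_r\ge\sum_{i:h(i)\le r}i\,x_i^*$ for every $r\in[R]$, and
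$$\sum_{r=1}^Rq_rv_r\ge\sum_{i=1}^N\frac{i\,x^*_i}{k_{h(i)}}\ge\frac{L}{(1+2\delta)^3}.$$

Multiplying $(c,\mathbf v)$ by a factor of at most $(1+2\delta)^3$ thus makes it feasible. By homogeneity and (12),
$$(1+\delta)\Phi^*\le(1+\delta)^2(1+2\delta)^3J^*\le e^{2\epsilon/3}J^*\le(1+\epsilon)J^* .$$

## Appendix D: Proof of Theorem 2

The lower bound is (3). The uncoded partition has expected runtime $Lm_1$, which settles the case $Lm_1\le5z$.

Now consider (8). For $k<N$, its cumulative work is $w_k=3za_{\lfloor k/3\rfloor}$. Block $N$ of (4) keeps its load, and every other load is at most tripled. Hence
$$w_N\le3za_{N-1}+z(a_N-a_{N-1})=z\gamma,\qquad\gamma\triangleq2a_{N-1}+a_N .$$
It follows that
$$\frac{\tau(\mathbf x^{\rm(E,c)},\mathbf T)}{z}\le3+3\sum_{j:\,3\le3j<N}(a_jY_{3j}-1)^++(\gamma Y_N-3)^+ .$$
By Lemma 2, the middle term has expectation at most $3\cdot\frac5{24}=\frac58$. It suffices to prove
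$$\Delta\triangleq\mathbb E[(\gamma Y_N-3)^+]\le\frac{11}8 .$$

Let $u_0=3/\gamma$. We may assume $\Pr[Y_N>u_0]>0$, since otherwise $\Delta=0$. Define
$$\sigma=\sum_{n=1}^N\frac{\Pr[T_n\le u_0]}{\Pr[T_n>u_0]},\qquad A=\mathbb E[Y_NI(Y_N>u_0)].$$
Independence and $1+y\le e^y$ give $\Pr[Y_N>u_0]\ge e^{-\sigma}$.

The event $Y_{N-1}>u$ occurs exactly when at most one worker has $T_n\le u$. The odds $\Pr[T_n\le u]/\Pr[T_n>u]$ are nondecreasing in $u$, so
$$\Pr[Y_{N-1}>u]\ge(1+\sigma)\Pr[Y_N>u],\qquad u\ge u_0 .$$
The identity $\mathbb E[YI(Y>u_0)]=u_0\Pr[Y>u_0]+\int_{u_0}^\infty\Pr[Y>u]\,du$ now gives $m_{N-1}\ge(1+\sigma)A$. Also $m_N\ge A$. Consequently,
$$\Delta=\gamma A-3\Pr[Y_N>u_0]\le1+\psi(\sigma),\qquad\psi(\sigma)\triangleq\frac2{1+\sigma}-3e^{-\sigma}.$$

We have $\psi(0)<0$ and $\psi(\sigma)\to0$ as $\sigma\to\infty$. A positive maximum of $\psi$ therefore occurs at a stationary point, where $e^\sigma=\frac32(1+\sigma)^2$. The convex function $e^{\sigma/2}-\sqrt{3/2}\,(1+\sigma)$ is negative at $0$ and at $3$, so any such point has $\sigma>3$. At that point,
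$$\psi(\sigma)=\frac{2\sigma}{(1+\sigma)^2}<\frac38 .$$
Thus $\Delta\le11/8$, and $J(\mathbf x^{\rm(E,c)})\le(3+\frac58+\frac{11}8)z=5z$.

## Appendix E: Proof of Theorem 3

Rescaling time does not change any gap, so we take $\mu=1$. Rényi's representation (see [6]) states that, jointly in $k$,
$$Y_k=t_0+\sum_{i=k}^N\frac{E_i}{i},$$
where the $E_i$ are independent exponential variables of mean one. Let
$$Z_k=Y_k-m_k=\sum_{i=k}^N\frac{E_i-1}{i},\qquad\ell=m_1=\log N+\mathcal O(1).$$
Then $\mathbb E[Z_k^2]\le2/k$, and $\mathbb E[Z_k^4]$ is uniformly bounded. Moreover,
$$m_k\ge\tfrac12\log N\quad(k\le\sqrt N),\qquad m_k\ge t_0\quad(k\in[N]). \tag{13}$$

*Upper bounds.* The sequence $Z_N,\dots,Z_1$ is a martingale. Doob's $L^2$ inequality gives $\mathbb E[\max_{k\ge s}|Z_k|]\le2\sqrt{2/s}$. Splitting the ranks at $\sqrt N$ and using (13),
$$\frac{J(\mathbf x^{\rm(E,t)})}{z}=\mathbb E\Big[\max_ka_kY_k\Big]\le1+\mathcal O(1/\ell)+\mathcal O(N^{-1/4}). \tag{14}$$
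Next, uniformly in $k$,
$$0\le m_ka'_k-1=\frac1{m_k}\mathbb E\Big[\frac{Z_k^2}{Y_k}\Big]\le\frac{2}{k\,m_kt_0}=\mathcal O(1/\ell). \tag{15}$$
Thus the cumulative work of $\mathbf x^{\rm(E,f)}$ is at most $1+\mathcal O(1/\ell)$ times that of $\mathbf x^{\rm(E,t)}$. Finally, (2), (13), and the boundedness of $\sum_kp_kH_{k-1}$ give
$$\frac{Lm_1}{z}=1+\sum_k\frac{p_kH_{k-1}}{m_k}=1+\mathcal O(1/\ell). \tag{16}$$
In particular, $\mathbf x^{\rm(E,c)}$ is uncoded for large $N$. All the upper bounds now follow from (3).

*Lower bounds.* Let $(\phi_k)$ be either $(a_k)$ or $(a'_k)$. The corresponding solution has expected runtime $L\,\mathbb E[V]/S$, where
$$V=\max_k\phi_kY_k,\qquad S=\sum_kp_k\phi_k .$$
By (14)–(16), $\mathbb E[V]\to1$ and $p_1\phi_1/S\to1/2$.

Multiply $\phi_1$ by $1+\lambda$, where $\lambda=1/(5\ell)$. Then $S$ is multiplied by $1+\lambda(1/2+o(1))$. The variable $V$ increases by at most $\lambda\phi_1Y_1I(\mathcal A)$, where
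$$\mathcal A=\{(1+\lambda)\phi_1Y_1>\phi_2Y_2\}.$$

For $k=1,2$, we have $Y_k\ge t_0$ and $Y_k\to\infty$ in probability. The Cauchy–Schwarz inequality then gives $\mathbb E[Z_k^2/Y_k]\to0$. By the identity in (15), $m_k\phi_k=1+o(1/\ell)$. Hence $\ell(\phi_kY_k-1)-Z_k\to0$ in probability. Since $Z_1-Z_2=E_1-1$,
$$\Pr[\mathcal A]\to\Pr[E_1>4/5]=e^{-4/5}.$$
Also $\phi_1Y_1\to1$ in $L^1$. Thus $\mathbb E[V]$ is multiplied by at most $1+\lambda(e^{-4/5}+o(1))$.

After normalization, Lemma 1 turns the modified profile into a feasible partition. The gap of the original solution is therefore at least
$$1+\frac{1/2-e^{-4/5}-o(1)}{5\ell}.$$
Since $e^{-4/5}<0.45$, this is $1+\Omega(1/\log N)$.

## Appendix F: Proof of Theorem 4

*(a)* We always have $J(\mathbf x^{\rm(E,t)})\le z\sum_ka_km_k\le NJ^*$.

Let $T_n=1$ with probability $\rho$ and $T_n=h\in(0,1)$ otherwise. Let $B$ count the workers with $T_n=1$, and let $P_k=\Pr[B\ge k]$. We take $h\to0$, so that $m_k\to P_k$, and then $\rho\to0$. In the second limit, $\Pr[B=k]/P_k\to1$ for all $k$, and $P_N/P_k\to0$ for $k<N$. Therefore
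$$\frac{J(\mathbf x^{\rm(E,t)})}{z}\ge\sum_{k=1}^Na_k\Pr[B=k]\to N,\qquad\frac{z}{LNm_N}=\frac{p_Na_N}{\sum_kp_ka_k}\to1 .$$
Since $J^*\le LNm_N$, the gap tends to $N$.

For $\mathbf x^{\rm(E,f)}$, we have $a'_1\ge(1-P_1)/h$ and $\sum_kp_ka'_k\le1/h$. Hence $w_1\ge L(1-P_1)$, and the gap is at least
$$\frac{w_1m_1}{LNm_N}\ge\frac{(1-P_1)P_1}{N(\rho^N+h)}.$$
This tends to infinity in the same iterated limit.

*(b)* Let $T_2=\dots=T_N=1$. We give two laws for $T_1$, both with means $(3,1,\dots,1)$, so the rule chooses the same partition for both. By (2), this partition has $w_N\ge2L-w_1$.

If $T_1=3$, then $J^*=z=3L/2$ and $J(\mathbf x)\ge2L-w_1$.

If $T_1=1+2/\rho$ with probability $\rho$ and $T_1=1$ otherwise, then putting all coordinates in block $2$ shows that $J^*\le2L$. Here $J(\mathbf x)\ge(1-\rho)w_N+2w_1$.

Letting $\rho\to0$, the worst-case gap is at least
$$\max\Big\{\frac{2L-w_1}{3L/2},\ \frac{2L+w_1}{2L}\Big\}\ge\frac87 .$$

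*(c)* Neither (3) nor Lemma 1 uses independence. For the upper bound, put all coordinates in a block $k$ that minimizes $km_k$. Since $\sum_iip_i=H_N$, we have $\sum_ip_ia_i\le H_N/(km_k)$. The expected runtime is thus $Lkm_k\le H_Nz$.

For the lower bound, let $s=\lceil\sqrt N\rceil$. Let $U$ satisfy $\Pr[U=i]=p_i$, and let $U'$ have the law of $U$ conditioned on $U\ge s$. Define two joint laws by
$$T_k=\frac1N+\begin{cases}\frac1s+I(k\le U<s),&k<s,\\ \frac1k,&k\ge s,\end{cases}\qquad\text{and}\qquad T_k=\frac1N+\begin{cases}\frac1k,&k<s,\\ \frac1sI(k\le U'),&k\ge s.\end{cases}$$
Under both laws, $Y_k=T_k$ and $m_k=1/N+1/k$. The rule therefore chooses the same $\mathbf x$.

Consider the profile $v_k=kI(k\ge s)$ for the first law and $v_k=kI(k<s)$ for the second. In each case $\max_kv_kY_k\le2$ and $\sum_kp_kv_k=\Omega(\log N)$. By Lemma 1, $J^*=\mathcal O(L/\log N)$ under both laws.

Under the first law, $J(\mathbf x)\ge\sum_{i<s}p_iw_i$ and $J(\mathbf x)\ge w_{s-1}/s$. By (2), these two lower bounds sum to $\sum_{i<s}x_i$. Under the second law, $J(\mathbf x)\ge\sum_{i\ge s}p_iw_i\ge\sum_{i\ge s}x_i$. Hence $J(\mathbf x)\ge L/3$ under at least one law, and the gap there is $\Omega(\log N)$.

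## Appendix G: Proof of Theorem 5

If $\Pr[\tau(\mathbf x,\mathbf T)\le t]\ge1-\beta$, then $w_ky_k\le t$ for all $k$. By (2), $t\ge\zeta$. It suffices to show that $\mathbf x^{\rm(CDF,c)}$ completes by time $6\zeta$ with probability at least $1-\beta$. This is immediate if $LNy_N\le6\zeta$.

Otherwise, let $n=\lfloor N/3\rfloor$. Then
$$\sum_{j>n}\frac{p_j}{y_j}\le\frac1{(n+1)y_N}\le\frac3{Ny_N}<\frac L{2\zeta},$$
so $\sum_{j\le n}p_j/y_j>L/(2\zeta)$. For $1\le j\le n$, the loads $k$ with $\lfloor k/3\rfloor=j$ have total $p$-weight at least $\frac1{3j}-\frac1{3j+3}=p_j/3$. Thus the profile (9) satisfies $\sum_kp_kv_k\ge L$, and Lemma 1 applies.

The runtime can exceed $6\zeta$ only if $Y_{3j}>y_j$ for some $j\le n$. By (5) with $u=y_j$ and the union bound, this event has probability at most
$$\frac5{24}\cdot\frac{\beta}{1-\beta}\le\beta .$$
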